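\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}_K}
\DeclareMathOperator{\av}{av}

\title{Momentum Above One:\\ The Exact Complexity of Momentum-Accelerated Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DMSGD method of Balu et al.\ adds a heavy-ball term to decentralized SGD. We determine its worst-case complexity on smooth nonconvex problems, up to absolute constants, on every network. Let $\rho$ be the spectral gap and $\zeta$ the gradient dissimilarity. Allow any constant step size and any momentum schedule with values in $[0,1+h]$, where $0\le h\le\sqrt\rho/4$. For small $\varepsilon$, the number of iterations that is necessary and sufficient for $\varepsilon$-stationarity and consensus is of order
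\[
\frac{L\Delta}{\varepsilon^2}\left[\frac{\sigma^2}{N\varepsilon^2}+\frac1h\log\Big(1+h\sqrt{\frac{\zeta}{\rho\varepsilon}}\Big)\right].
\]
At $h=0$ the network term is of order $\rho^{-1/2}\varepsilon^{-5/2}$, and a constant momentum attains it. A periodic momentum that slightly exceeds one lowers it to $\rho^{-1/2}\varepsilon^{-2}$ times a logarithm, even without bounded dissimilarity. DMSGD is then optimal among decentralized methods up to that logarithm, although it has no gradient tracking, inner loop or large batch.
\end{abstract}

\section{Introduction}
In decentralized learning, $N$ agents train a model by alternating local stochastic gradient steps with averaging over a graph \cite{lian,jiang}. Given enough iterations, decentralized SGD (D-SGD) is as fast as centralized minibatch SGD. Before then it is slowed by a term that depends on the spectral gap $\rho$ and on the dissimilarity $\zeta$ of the local gradients \cite{koloskova}.

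Balu et al.\ \cite{balu} introduced DMSGD, which applies Polyak's momentum \cite{polyak} to the gradient step and the averaging step together. Their main theorem states a rate $\mathcal O(1/K+1/\sqrt{NK})$ for a penalized objective whose gradient is assumed bounded. Other momentum methods without bias correction appear in \cite{yu,lin,decentlam,dpa}. We know of no published nonconvex bound for such methods that improves the network term of D-SGD.

Faster rates have come from larger algorithms. Momentum is combined with tracking or bias correction in \cite{takezawa,hu,dsmt}. The best bound we know for a method with one sample and one exchange per iteration is that of DSMT \cite{dsmt}, which reaches linear speedup after $\mathcal O(N^{5/3}/\rho)$ iterations. DeTAG \cite{lu} and MG-DSGD \cite{yuan} add inner gossip loops and large batches, and match the lower bounds of \cite{lu,yuan} up to logarithms. Table~\ref{tab} summarizes these results.

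\begin{table}[t]
\centering\small
\caption{Rounds needed, beyond the common term $\sigma^2/(N\varepsilon^4)$, to reach mean squared gradient $\varepsilon^2$. We set $L=\Delta=1$ and omit initialization terms of earlier methods. $Q$ is defined in Theorem~\ref{thm:up}; it is of order $\zeta/\varepsilon$ for small $\varepsilon$ when $0<\zeta<\infty$.}
\label{tab}
\begin{tabular}{lcccc}
\hline
Method & Network term & Tracking & Inner loop & Needs $\zeta<\infty$\\ \hline
D-SGD \cite{koloskova} & $\frac{\zeta}{\rho\varepsilon^3}+\frac{\sigma}{\sqrt\rho\,\varepsilon^3}+\frac1{\rho\varepsilon^2}$ & No & No & Yes\\
DSMT \cite{dsmt} & $N^{1/3}/(\sqrt\rho\,\varepsilon^2)$ & Yes & No & No\\
DeTAG \cite{lu} & $\tilde{\mathcal O}(1/(\sqrt\rho\,\varepsilon^2))$ & Yes & Yes & No\\
MG-DSGD \cite{yuan} & $\tilde{\mathcal O}(1/(\sqrt\rho\,\varepsilon^2))$ & No & Yes & Yes\\
DMSGD \cite{balu} & see Remark~\ref{rem:source} & No & No & Yes\\ \hline
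\textbf{DMSGD, constant $\beta$ (here)} & $\sqrt Q/(\sqrt\rho\,\varepsilon^2)$ & No & No & No\\
\textbf{DMSGD, periodic $\beta$ (here)} & $\log(1+Q)/(\sqrt\rho\,\varepsilon^2)$ & No & No & No\\ \hline
\end{tabular}
\end{table}

\textbf{Our contributions.} We keep the DMSGD recursion and its constant step size, and choose only the coefficients.
\begin{enumerate}
\item With constant momentum, the dissimilarity term of the rate is $(\sqrt\rho K)^{-4/5}$, against $(\rho K)^{-2/3}$ for D-SGD. The bound concerns the true objective and needs no bounded gradients.
\item With a periodic momentum that rises to $1+\sqrt\rho/4$, linear speedup begins after $\mathcal O(N\log^2(N/\rho)/\rho)$ iterations. This improves on DSMT by a factor $N^{2/3}$ up to logarithms, with one transmitted vector per iteration instead of two.
\item We prove matching lower bounds, on every network, for all momentum schedules bounded by $1+h$. In particular, momentum above one is necessary for the faster rate.
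\end{enumerate}
The lower bounds of \cite{lu,yuan} rule out a polynomial worst-case gain over DeTAG and MG-DSGD, and we claim none.

Several ingredients are known. Momentum accelerates averaging \cite{mgs,liu}. Decentralized gradient descent with step $\alpha$ has a bias of order $\alpha\zeta/\rho$ \cite{yly}, and suitably placed momentum does not enlarge it \cite{decentlam}. Periodic step sizes can exploit a gap in the spectrum of a quadratic \cite{goujaud}. Our auxiliary sequence is a time-varying form of the one in \cite{yang,balu}, and one of our two hard instances comes from \cite{carmon,arjevani}. To our knowledge, the use of momentum above one to separate the average from the disagreement is new, as is the lower bound on the bias under arbitrary schedules.

\section{Problem Setup and Preliminaries}
\textbf{Decentralized learning.} Agent $j\in\{1,\dots,N\}$, $N\ge2$, holds $f_j:\mathbb R^d\to\mathbb R$ and a local model $x^j$. The objective is $f=\frac1N\sum_jf_j$. We write $|\cdot|$ for the Euclidean norm. For the matrix $\x$ with rows $x^j$, let $\|\x\|^2=\frac1N\sum_j|x^j|^2$. Its mean row is $\bar x$, and $\tilde\x$ has rows $x^j-\bar x$. All agents start from one point $\bar x_1$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide only absolute constants.

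\begin{assumption}\label{a1}
The mixing matrix $\Pi=(\pi_{jl})$ is symmetric, doubly stochastic, positive semidefinite and supported on the graph. The eigenvalues of $A=I-\Pi$ are $0=\mu_1<\mu_2=\rho\le\dots\le\mu_N\le1$.
\end{assumption}
Semidefiniteness can be arranged by passing to $(I+\Pi)/2$, which halves $\rho$. We put $\chi=\sum_{i\ge2}\rho/\mu_i\in[1,N-1]$. On a ring with uniform weights, $\chi\le\pi^2/3$.

\begin{assumption}\label{a2}
Each $\nabla f_j$ is $L$-Lipschitz, and $f(\bar x_1)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}\label{a3}
At iteration $k$, agent $j$ observes $g^j_k=\nabla f_j(x^j_k)+n^j_k$. Given the past, the $n^j_k$ are independent, have mean zero and have second moment at most $\sigma^2$.
\end{assumption}

Let $\mathbf m(x)$ have rows $\nabla f_j(x)-\nabla f(x)$. Fix $\zeta_1\le\zeta$ with $\|\mathbf m(\bar x_1)\|\le\zeta_1<\infty$ and $\sup_x\|\mathbf m(x)\|\le\zeta$. We allow $\zeta=\infty$, so this is not an assumption.

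\begin{definition}
The error of a run of $K$ iterations is
\[
\err=\frac1K\sum_{k=1}^K\E\big[\,|\nabla f(\bar x_k)|^2+L^2\|\tilde\x_k\|^2\,\big].
\]
\end{definition}
It also controls the local models, since $\frac1{KN}\sum_{k,j}\E|\nabla f(x_k^j)|^2\le2\err$. We abbreviate $\frac1K\sum_{k=1}^K\E$ by $\av$.

\begin{remark}\label{rem:source}
Theorem 1 of \cite{balu} bounds the gradient of $\mathcal F(\x)=\sum_jf_j(x^j)+\frac1{2\alpha}\operatorname{tr}(\x^\top A\x)$. It assumes that $\nabla\mathcal F$ is bounded, which forces $\zeta<\infty$. Its last term is at least $2\sqrt{N/K}\,L'\sigma^2$, where $L'\ge\rho/\alpha$ and $\alpha\le\sqrt{N/K}$. That term is therefore at least $2\rho\sigma^2$, and the stated order treats $L'$ as a constant. The floor belongs to the criterion: for $f_j=\frac L2|x|^2$, the gradient $\nabla\mathcal F(\x_{k+1})$ contains the fresh noise $-(A+\alpha LI)\mathbf n_k$. For this reason we work with $\err$.
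\end{remark}

\section{Proposed Algorithm}
The recursion is that of \cite{balu}, with coefficients that may depend on $k$.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\textbf{Algorithm 1: DMSGD with a momentum schedule.}\\
Set $x^j_0=x^j_1=v^j_0=\bar x_1$. For $k=1,\dots,K$, each agent $j$ computes
\begin{align*}
v^j_k&=\textstyle\sum_l\pi_{jl}x^l_k,\\
x^j_{k+1}&=v^j_k-\alpha g^j_k+\beta_k\big[\omega_k(x^j_k-x^j_{k-1})+(1-\omega_k)(v^j_k-v^j_{k-1})\big].
\end{align*}
\end{minipage}}
\end{center}
With $\mathbf d_k=\x_k-\x_{k-1}$, the vector form and its mean are
\begin{equation}\label{eq:vec}
\mathbf d_{k+1}=\beta_k\big(I-(1-\omega_k)A\big)\mathbf d_k-A\x_k-\alpha\mathbf g_k,
\qquad
\bar d_{k+1}=\beta_k\bar d_k-\alpha\bar g_k .
\end{equation}
We use two schedules. Each has an integer time scale $P$ and a gain $\Gamma$.

\textbf{Constant schedule.} Let $P\ge P_0/\sqrt\rho$, where $P_0\ge8$ is a large absolute constant. Put $\beta_k=1-1/P$ and $\Gamma=1$, and let $\omega_k=\omega$ be any number in $[0,1]$.

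\textbf{Periodic schedule.} Let $0<h\le\sqrt\rho/4$, and take integers $R\ge T$ with $\Gamma=(1+h)^T\ge2^{14}$. Put $\omega_k=1$, and let $\beta_k$ repeat the following pattern of length $P=R+3T$:
\[
0,\quad\underbrace{1,\dots,1}_{R-1},\quad\underbrace{1+h,\dots,1+h}_{T},\quad\underbrace{1-h,\dots,1-h}_{2T}.
\]

To see why this helps, drop the gradients from \eqref{eq:vec}. The velocity of the mean is multiplied by $\beta$ at each step. Every other eigencomponent oscillates, and its amplitude is multiplied only by $\sqrt\beta$. The steps with $\beta=1$ collect gradients. The steps with $\beta>1$ amplify their mean by $\Gamma$ and their disagreement by about $\sqrt\Gamma$. The last phase damps both. So $\alpha$, and with it the bias $\alpha\zeta/\rho$, can be made very small at logarithmic cost.

To make this precise, define
\[
B_{ik}=\beta_{i+1}\cdots\beta_k\ \ (B_{kk}=1),\qquad w_i=\sum_{k\ge i}B_{ik},\qquad w=\sup_{i\ge1}w_i,\qquad q=e^{-1/(2P)}.
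\]
For $\mu\in[\rho,1]$, let $b_k=\beta_k(1-(1-\omega_k)\mu)$ and
\[
M(b)=\begin{pmatrix}1-\mu&b\sqrt\mu\\-\sqrt\mu&b\end{pmatrix},\qquad
\Phi_{ik}=M(b_k)\cdots M(b_{i+1})\ \ (\Phi_{kk}=I).
\]

\begin{lemma}\label{lem:sched}
Both schedules have the following properties.
\begin{enumerate}
\item[(a)] $B_{ik}\lesssim\Gamma q^{k-i}$ and $B_{ik}w_k\lesssim wq^{k-i}$ for $1\le i\le k$.
\item[(b)] The sum of $w_k$ over a block $(s-1)P<k\le sP$ does not depend on $s$ and is at least $Pw/8$.
\item[(c)] $\Gamma/\sqrt\rho\le w\lesssim\Gamma P$.
\item[(d)] $\|\Phi_{ik}\|_{\rm op}\lesssim\sqrt\Gamma\,q^{k-i}$ for $0\le i\le k$ and $\mu\in[\rho,1]$.
\end{enumerate}
The number $\eta=\Gamma/(\rho w^2)$ equals $1/(\rho P^2)$ for the constant schedule and is at most $4h^2/(\rho\Gamma)$ for the periodic one.
\end{lemma}

With either schedule we run $S$ blocks and set
\begin{equation}\label{eq:par}
K=SP,\qquad\alpha=\frac{\gamma}{LPw},\qquad\nu=\frac{\sigma^2}{NP},
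\end{equation}
where $\gamma\in(0,1]$ is a small absolute constant fixed in Lemma~\ref{lem:mean}.

\section{Convergence Analysis}
Assumptions~\ref{a1}--\ref{a3} hold throughout. Full proofs are in the supplementary materials.

\textbf{Consensus.} Put $X=L^2\av\|\tilde\x_k\|^2$ and $Z=\av\|\mathbf m(\bar x_k)\|^2$.

\begin{proposition}[Consensus]\label{prop}
For either schedule with \eqref{eq:par},
\[
X\lesssim\eta\Big(\err+\chi\nu+\frac{\zeta_1^2}{S}\Big)+\eta^2Z .
\]
\end{proposition}

\begin{remark}
The proof measures the disagreement from the moving equilibrium $-\alpha A^{+}\mathbf m(\bar x_k)$, where $A^+$ is the pseudoinverse. This equilibrium does not depend on the momentum, so changing $\beta_k$ does not disturb it. That is why $Z$ carries the factor $\eta^2$ rather than $\eta$.
\end{remark}

\textbf{Nonconvex functions.} The sequence $z_k=\bar x_k+\beta_kw_k\bar d_k$ satisfies
\begin{equation}\label{eq:z}
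z_{k+1}=z_k-\alpha w_k\bar g_k .
\end{equation}
Over one block it makes an approximate minibatch gradient step with step size of order $1/L$.

\begin{lemma}\label{lem:mean}
There is an absolute constant $\gamma$ such that, for either schedule with \eqref{eq:par},
\[
\err\lesssim\frac{L\Delta}{S}+\nu+X,\qquad Z\lesssim\min\big\{\zeta^2,\ \zeta_1^2+S^2(\err+\nu)\big\}.
\]
\end{lemma}

Let $\tau_h(t)=h^{-1}\log(1+ht)$ and $\tau_0(t)=t$. This function is increasing and concave in $t$ and vanishes at $0$. Hence a constant factor in $t$ changes it by at most a constant factor.

\begin{theorem}[Upper bound]\label{thm:up}
Let $0<\varepsilon^2\le L\Delta$, $0\le h\le\sqrt\rho/4$ and
\[
Q=\chi+\frac{\zeta_1^2}{L\Delta}+\min\Big\{\frac\zeta\varepsilon,\frac{L\Delta}{\varepsilon^2}\Big\}.
\]
With a constant step size and one of the two schedules, with all $\beta_k\in[0,1+h]$, DMSGD achieves $\err\le\varepsilon^2$ for some
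\[
K\lesssim\frac{L\Delta}{\varepsilon^2}\left[\frac{\sigma^2}{N\varepsilon^2}+\tau_h\Big(\sqrt{Q/\rho}\Big)\right].
\]
\end{theorem}

The two ends of the range of $h$ give
\begin{align}
K&\lesssim\frac{L\Delta\sigma^2}{N\varepsilon^4}+\frac{L\Delta\sqrt Q}{\sqrt\rho\,\varepsilon^2}
&&\text{(constant $\beta<1$, any $\omega\in[0,1]$),}\label{eq:const}\\
K&\lesssim\frac{L\Delta\sigma^2}{N\varepsilon^4}+\frac{L\Delta\log(1+Q)}{\sqrt\rho\,\varepsilon^2}
&&\text{($h=\sqrt\rho/4$).}\label{eq:per}
\end{align}
Bound \eqref{eq:const} concerns the constant-coefficient method of \cite{balu}. When $Q\asymp\zeta/\varepsilon$, its second term corresponds to the rate $\zeta^{2/5}(L\Delta/(\sqrt\rho K))^{4/5}$.

In \eqref{eq:per}, take $L,\Delta,\sigma,\zeta_1$ of order one and $\zeta=\infty$, so that $Q\lesssim N+\varepsilon^{-2}$. The first term dominates once $\varepsilon^{-2}\gtrsim N\log(N/\rho)/\sqrt\rho$. This gives the transient time $\mathcal O(N\log^2(N/\rho)/\rho)$. On a ring, the logarithm in \eqref{eq:per} does not grow with $N$.

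\textbf{Lower bounds.} Fix a network and numbers $L,\Delta,\zeta\in(0,\infty)$ and $\sigma\ge0$, and put $\zeta_1=\zeta$. Let $K_h^*(\varepsilon)$ be the least $K$ for which some $\alpha>0$ and some deterministic sequences $\beta_k\in[0,1+h]$, $\omega_k\in[0,1]$ guarantee $\err\le\varepsilon^2$ on all instances with these parameters, in all dimensions. The sequences need not be periodic.

\begin{theorem}[Lower bound]\label{thm:low}
Let $0\le h\le1$. Suppose either that (i) $\zeta^2\le\rho L\Delta$ and $\varepsilon\le c_0\zeta$, where $c_0$ is a small absolute constant, or that (ii) $\varepsilon$ is small enough in terms of $L,\Delta,\zeta$ and the network. Then
\[
K^*_h(\varepsilon)\gtrsim\frac{L\Delta}{\varepsilon^2}\left[\frac{\sigma^2}{N\varepsilon^2}+\tau_h\Big(\sqrt{\frac{\zeta}{\rho\varepsilon}}\Big)\right].
\]
\end{theorem}

If (i) holds and $\varepsilon\le\zeta/\chi$, or if $\varepsilon$ is small enough, then $Q\lesssim\zeta/\varepsilon$. The two theorems then meet.

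\begin{corollary}[Exact complexity]
Under either of these conditions, on every network and for every $h\in[0,\sqrt\rho/4]$,
\[
K^*_h(\varepsilon)\asymp\frac{L\Delta}{\varepsilon^2}\left[\frac{\sigma^2}{N\varepsilon^2}+\tau_h\Big(\sqrt{\frac{\zeta}{\rho\varepsilon}}\Big)\right].
\]
\end{corollary}
Thus the network term is of order $\varepsilon^{-5/2}$ if the momentum may not exceed one. It is of order $\varepsilon^{-2}\log(1/\varepsilon)$ as soon as any fixed excess in this range is allowed.

\section{Conclusions and Future Work}
The complexity of DMSGD is governed by how far its momentum may exceed one. Constant momentum already gives a square-root dependence on the spectral gap, and for small $\varepsilon$ no schedule in $[0,1]$ does better. A small periodic excess makes the same recursion optimal up to a logarithm.

Our schedules use the problem parameters, and we have not tested them experimentally. The lower bound covers constant step sizes and momentum schedules fixed in advance. Adaptive rules, varying step sizes and time-varying graphs remain open.

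\begin{thebibliography}{99}\small
\bibitem{balu} A. Balu, Z. Jiang, S. Y. Tan, C. Hegde, Y. M. Lee, S. Sarkar. Decentralized deep learning using momentum-accelerated consensus. arXiv:2010.11166, 2020.
\bibitem{lian} X. Lian et al. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.
\bibitem{jiang} Z. Jiang, A. Balu, C. Hegde, S. Sarkar. Collaborative deep learning in fixed topology networks. NeurIPS, 2017.
\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
\bibitem{polyak} B. Polyak. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys., 1964.
\bibitem{yu} H. Yu, R. Jin, S. Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. ICML, 2019.
\bibitem{lin} T. Lin, S. P. Karimireddy, S. Stich, M. Jaggi. Quasi-global momentum. ICML, 2021.
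\bibitem{decentlam} K. Yuan et al. DecentLaM: Decentralized momentum SGD for large-batch deep training. ICCV, 2021.
\bibitem{dpa} D. Ghaderyan, S. Werner. DPA: Decentralized primal averaging with quasi-global momentum for highly heterogeneous data. arXiv:2611.16871, 2026.
\bibitem{takezawa} Y. Takezawa et al. Momentum tracking. arXiv:2209.15505, 2022.
\bibitem{hu} Y. Hu, X. Chen, W. Liu, X. Mao. A bias-correction decentralized stochastic gradient algorithm with momentum acceleration. arXiv:2501.19082, 2025.
\bibitem{dsmt} K. Huang, S. Pu, A. Nedi\'c. An accelerated distributed stochastic gradient method with momentum. arXiv:2402.09714, 2024.
\bibitem{lu} Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML, 2021.
\bibitem{yuan} K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, P. Pan. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. NeurIPS, 2022.
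\bibitem{mgs} S. Muthukrishnan, B. Ghosh, M. Schultz. First- and second-order diffusive methods for rapid, coarse, distributed load balancing. Theory Comput. Syst., 1998.
\bibitem{liu} J. Liu, A. S. Morse. Accelerated linear iterations for distributed averaging. Annu. Rev. Control, 2011.
\bibitem{yly} K. Yuan, Q. Ling, W. Yin. On the convergence of decentralized gradient descent. SIAM J. Optim., 2016.
\bibitem{goujaud} B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, F. Pedregosa. Super-acceleration with cyclical step-sizes. AISTATS, 2022.
\bibitem{yang} T. Yang, Q. Lin, Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
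\end{thebibliography}

\clearpage
\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Proof for Lemma~\ref{lem:sched}}
Consider the quadratic form
\[
V(\xi)=\xi_1^2+\frac{1-b-\mu}{\sqrt\mu}\,\xi_1\xi_2+b\,\xi_2^2 .
\]
Write $\xi=(\sqrt\mu\,u,d)$. Then $M(b)\xi=(\sqrt\mu(u+d'),d')$ with $d'=bd-\mu u$, and
\[
V(M(b)\xi)=\mu u^2+(1-b+\mu)ud'+d'^2=b\big[\mu u^2+(1-b-\mu)ud+bd^2\big]=bV(\xi).
\]
Suppose $b\in[\frac34,\frac54]$ and $|1-b-\mu|\le\mu+\sqrt\rho/4$. The middle coefficient of $V$ is then at most $\frac54$ in absolute value, so $\frac18|\xi|^2\le V(\xi)\le2|\xi|^2$. Therefore
\begin{equation}\label{eq:pow}
\|M(b)^t\|_{\rm op}\le4b^{t/2}\qquad(t\ge0).
\end{equation}

\emph{Constant schedule.} Here $B_{ik}=(1-1/P)^{k-i}$ and $w_k=w=P$. This gives (a)--(c) and the value of $\eta$.

For (d), note that $0\le b\le1-1/P\le q^2$ and $1-b-\mu\in[1/P-\mu,\,1/P]$. If $b\ge\frac34$, apply \eqref{eq:pow}. If $b<\frac34$, then $\mu\ge\frac17$, because $\beta\ge\frac78$. On the compact set $(b,\mu)\in[0,\frac34]\times[\frac17,1]$, the characteristic polynomial $z^2-(1+b-\mu)z+b$ has both roots in the open unit disc, since $b<1$ and $|1+b-\mu|<1+b$. By compactness, $\|M(b)^t\|_{\rm op}\lesssim r^t$ on this set for an absolute $r<1$. Choose $P_0$ so large that $q\ge r$.

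\emph{Periodic schedule.} Each period starts with $\beta=0$. So $B_{ik}=0$ unless $i$ and $k$ lie in the same period, and $w_i$ is periodic. Within a period we have $B_{ik}\le\Gamma$, $B_{ik}w_k=\sum_{l\ge k}B_{il}\le w_i$ and $q^{k-i}\ge e^{-1/2}$. This proves (a) and $w\le\Gamma P$.

The sequence $w_1,\dots,w_P$ is decreasing. Indeed, $w_i=1+\beta_{i+1}w_{i+1}$ with $\beta_{i+1}\ge1$ for $i<R+T$, and $w_i=\sum_{t=0}^{P-i}(1-h)^t$ for $i\ge R+T$. Since $(1-h)^T\le1/\Gamma$, we get $w_{R+T}\ge1/(2h)$. Hence
\[
w=w_1\ge w_R\ge\Gamma w_{R+T}\ge\frac{\Gamma}{2h}.
\]
This gives (c) and the bound on $\eta$. For $i\le R$ we have $w_i=w_R+R-i$. Thus $\sum_{i\le R}w_i\ge Rw/2\ge Pw/8$, which is (b).

For (d), note that $\|M(0)\|_{\rm op}^2=(1-\mu)^2+\mu\le1$, and that \eqref{eq:pow} applies to $b=1$ and $b=1\pm h$. Consequently:
\begin{itemize}
\item any product of consecutive matrices within one period has norm at most $64\sqrt\Gamma$;
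\item if it includes the whole last phase, its norm is at most $64\sqrt\Gamma(1-h)^T\le64/\sqrt\Gamma\le\frac12$;
\item any final segment of a period therefore has norm at most $4$.
\end{itemize}
A product $\Phi_{ik}$ not contained in one period consists of a final segment, some number $l$ of full periods, and an initial segment, with $k-i\le(l+2)P$. Its norm is at most $256\sqrt\Gamma\,2^{-l}\le256e\sqrt\Gamma\,q^{k-i}$. \qed

\subsection{Proof for Consensus}
All second moments are finite, by induction on $k$, because the gradients are Lipschitz.

\emph{Two convolution bounds.} Let $c_{ik}$ be deterministic scalars with $|c_{ik}|\le Dq^{k-i}$. Since $\sum_{t\ge0}q^t\lesssim P$, Young's inequality gives, for any random vectors $y_i$,
\begin{equation}\label{eq:young}
\av\Big|\sum_{i\le k}c_{ik}y_i\Big|^2\lesssim D^2P^2\av|y_k|^2 .
\end{equation}
If the $y_i$ are martingale differences, orthogonality gives
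\begin{equation}\label{eq:mart}
\av\Big|\sum_{i\le k}c_{ik}y_i\Big|^2\lesssim D^2P\sup_i\E|y_i|^2 .
\end{equation}
We have $|\bar g_i-\bar n_i|\le|\nabla f(\bar x_i)|+L\|\tilde\x_i\|$ and $\E|\bar n_i|^2\le\sigma^2/N=P\nu$. Applying \eqref{eq:young} to $\bar g_i-\bar n_i$ and \eqref{eq:mart} to $\bar n_i$ yields
\begin{equation}\label{eq:conv}
\av\Big|\sum_{i\le k}c_{ik}\bar g_i\Big|^2\lesssim D^2P^2(\err+\nu).
\end{equation}

\emph{Velocity of the mean.} By \eqref{eq:vec} and $\bar d_1=0$,
\begin{equation}\label{eq:d}
\bar d_{k+1}=-\alpha\sum_{i\le k}B_{ik}\bar g_i .
\end{equation}
Lemma~\ref{lem:sched}(a),(c) and \eqref{eq:conv} give
\begin{equation}\label{eq:vel}
L^2\av|\bar d_{k+1}|^2\lesssim(\Gamma/w)^2(\err+\nu)\le\rho(\err+\nu).
\end{equation}

\emph{One eigencomponent.} Let $e$ be a Euclidean unit eigenvector of $A$ with eigenvalue $\mu\ge\rho$. Let $\mathbf r_k$ have rows $\nabla f_j(x_k^j)-\nabla f_j(\bar x_k)$, so that $\|\mathbf r_k\|\le L\|\tilde\x_k\|$. Define
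\[
m_k=e^\top\mathbf m(\bar x_k),\qquad r_k=e^\top\mathbf r_k,\qquad n_k=e^\top\mathbf n_k,\qquad u_k=e^\top\x_k+\frac\alpha\mu m_k .
\]
Since $e\perp\mathbf 1$, we have $e^\top\mathbf g_k=m_k+r_k+n_k$. The $n_k$ are martingale differences, and $\E|n_k|^2\le\sigma^2$ by independence across agents. From \eqref{eq:vec},
\[
e^\top\mathbf d_{k+1}=b_k\,e^\top\mathbf d_k-\mu u_k-\alpha(r_k+n_k),\qquad
u_{k+1}=u_k+e^\top\mathbf d_{k+1}+\frac\alpha\mu(m_{k+1}-m_k).
\]
Hence the state $\xi_k=(\sqrt\mu\,u_k,\ e^\top\mathbf d_k)$ obeys
\[
\xi_{k+1}=M(b_k)\xi_k-\alpha\binom{\sqrt\mu}{1}(r_k+n_k)+\frac{\alpha}{\sqrt\mu}\binom10(m_{k+1}-m_k),
\qquad\xi_1=\frac\alpha{\sqrt\mu}\binom10m_1 .
\]
Unroll this recursion and use Lemma~\ref{lem:sched}(d). Apply \eqref{eq:mart} to the noise and \eqref{eq:young} to the other inputs, and divide by $\mu$:
\[
\av|u_k|^2\lesssim\alpha^2\Gamma\left[\frac{P|m_1|^2}{K\mu^2}+\frac{P^2}{\mu}\av|r_k|^2+\frac{P^2}{\mu^2}\av|m_{k+1}-m_k|^2+\frac{P\sigma^2}{\mu}\right].
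\]

\emph{Summation.} Sum over an orthonormal eigenbasis of $\mathbf 1^\perp$ and multiply by $L^2/N$. Use $\alpha^2L^2\Gamma\le\rho\eta/P^2$, the bound $\|\mathbf m(\bar x_{k+1})-\mathbf m(\bar x_k)\|\le L|\bar d_{k+1}|$, and \eqref{eq:vel}. The result is
\[
L^2\av\big\|\tilde\x_k+\alpha A^+\mathbf m(\bar x_k)\big\|^2\lesssim\eta\left[\frac{\zeta_1^2}{\rho P^2S}+X+(\err+\nu)+\chi\nu\right].
\]
Lemma~\ref{lem:sched}(c) gives $\rho P^2\gtrsim1$ and $\alpha L/\rho=\gamma\eta w/(\Gamma P)\lesssim\eta$. The latter implies $L^2\av\|\alpha A^+\mathbf m(\bar x_k)\|^2\lesssim\eta^2Z$. Since $X\le\err$ and $\chi\ge1$, Proposition~\ref{prop} follows. \qed

\subsection{Derivation for Eq.~\eqref{eq:z}}
Using $w_k=1+\beta_{k+1}w_{k+1}$ and \eqref{eq:vec},
\[
z_{k+1}=\bar x_k+(1+\beta_{k+1}w_{k+1})\bar d_{k+1}=\bar x_k+w_k(\beta_k\bar d_k-\alpha\bar g_k)=z_k-\alpha w_k\bar g_k .
\]

\subsection{Proof for Lemma~\ref{lem:mean} and Theorem~\ref{thm:up}}
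\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Put $y_s=z_{(s-1)P+1}$, so that $y_1=\bar x_1$. Let $s(k)$ be the block containing $k$. By \eqref{eq:d} and \eqref{eq:z},
\[
z_k-\bar x_k=-\alpha\sum_{i<k}B_{ik}w_k\bar g_i,\qquad
z_k-y_{s(k)}=-\alpha\sum_{i<k,\ s(i)=s(k)}w_i\bar g_i .
\]
In both sums the coefficients are $\lesssim\alpha wq^{k-i}$ in absolute value. So \eqref{eq:conv} gives
\begin{equation}\label{eq:Y}
Y:=L^2\av|\bar x_k-y_{s(k)}|^2\lesssim\gamma^2(\err+\nu),
\end{equation}
with a constant independent of $\gamma$.

Let $W$ be the sum of $w_k$ over a block. By Lemma~\ref{lem:sched}(b), $\gamma/(8L)\le\alpha W\le1/L$ and $w_k/W\le8/P$. Summing \eqref{eq:z} over block $s$ gives
\[
y_{s+1}=y_s-\alpha W\big(\nabla f(y_s)+e_s\big),\qquad
e_s=\sum_{k:\,s(k)=s}\frac{w_k}{W}\big(\bar g_k-\nabla f(y_s)\big).
\]
Here $|\bar g_k-\bar n_k-\nabla f(y_s)|\le L\|\tilde\x_k\|+L|\bar x_k-y_s|$. Use Jensen's inequality for these terms and orthogonality for the $\bar n_k$. This gives $\frac1S\sum_s\E|e_s|^2\lesssim X+Y+\nu$.

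Since $\alpha W\le1/L$, smoothness gives
\[
f(y_{s+1})\le f(y_s)-\frac{\alpha W}{2}\big(|\nabla f(y_s)|^2-|e_s|^2\big).
\]
Sum over $s$ and use $|\nabla f(\bar x_k)|\le|\nabla f(y_{s(k)})|+L|\bar x_k-y_{s(k)}|$. We obtain
\[
\err\lesssim\frac{L\Delta}{\gamma S}+X+Y+\nu,
\]
again with a constant independent of $\gamma$. By \eqref{eq:Y}, a small absolute $\gamma$ lets us absorb the multiple of $\err$ coming from $Y$. This is the first claim.

Clearly $Z\le\zeta^2$. By \eqref{eq:d}, $\bar x_k-\bar x_1=-\alpha\sum_{i<k}\big(\sum_{l=i}^{k-1}B_{il}\big)\bar g_i$, and each inner sum lies in $[0,w]$. Hence, for $k\le K$,
\[
L^2\E|\bar x_k-\bar x_1|^2\lesssim P^{-2}\big(K^2\err+K\sigma^2/N\big)\le S^2(\err+\nu).
\]
Since $\|\mathbf m(\bar x_k)\|\le\zeta_1+L|\bar x_k-\bar x_1|$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Let $c\le1/P_0$ be a small absolute constant, and set
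\[
S=\Big\lceil\frac{L\Delta}{c\varepsilon^2}\Big\rceil,\qquad t=\frac1c\sqrt{\frac Q\rho},\qquad t'=\frac{\sigma^2}{cN\varepsilon^2}.
\]
If $ht\le64$, use the constant schedule with $P=\lceil\max\{t,t'\}\rceil$. In this case $t\asymp\tau_h(t)$.

If $ht>64$, use the periodic schedule. Let $T$ be the least integer with $(1+h)^T\ge4h^2t^2$, and let $R=\lceil\max\{T,t'\}\rceil$. Then $\Gamma\ge2^{14}$ and $T\lesssim\tau_h(t)$.

In both cases $K=SP$ has the claimed size, $\nu\le c\varepsilon^2$, and $\eta\le1/(\rho t^2)=c^2/Q$. Lemma~\ref{lem:mean} and Proposition~\ref{prop} give
\[
\err\lesssim\frac{L\Delta+\eta\zeta_1^2}{S}+(1+\eta\chi)\nu+\eta\err+\eta^2Z\lesssim c\varepsilon^2+c^2\err+\eta^2Z .
\]
If $\zeta/\varepsilon\le L\Delta/\varepsilon^2$, then $Q\ge\zeta/\varepsilon$, so $\eta^2Z\le c^4\varepsilon^2$. Otherwise
\[
Q\ge\frac{\zeta_1^2}{L\Delta}+\frac{L\Delta}{\varepsilon^2}\ge\frac{\zeta_1}{\varepsilon}\qquad\text{and}\qquad\eta S\le2c,
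\]
so $\eta^2Z\lesssim c^4\varepsilon^2+c^2(\err+\nu)$. In either case $\err\lesssim c\varepsilon^2+c^2\err$, with a constant independent of $c$. A small enough $c$ gives $\err\le\varepsilon^2$.
\end{proof}

\subsection{Analysis for the Lower Bound}
Fix $\alpha$, sequences $\beta_k\in[0,1+h]$ and $\omega_k\in[0,1]$, and a horizon $K$ that guarantee $\err\le\varepsilon^2$ on all instances. Put $\delta=\alpha L$. By translation, take $\bar x_1=0$. The first lemma shows that a small step is slow. The second shows that a large step is biased.

\begin{lemma}\label{lem:slow}
If $L\Delta/\varepsilon^2$ exceeds a large absolute constant, then
\[
K\gtrsim\frac{L\Delta}{\varepsilon^2}\max\Big\{1,\ \tau_h(\delta^{-1/2}),\ \frac{\sigma^2}{N\varepsilon^2}\Big\}.
\]
\end{lemma}

\begin{proof}
We use the function of \cite{carmon}, with the properties listed in \cite[Lemma 2]{arjevani}. For each $n$ there is $H:\mathbb R^n\to\mathbb R$ such that:
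\begin{itemize}
\item $H(0)-\inf H\le12n$, $\nabla H$ is $152$-Lipschitz, and every partial derivative is at most $23$ in absolute value;
\item if $|u_l|\le\frac12$ for all $l\ge i$, then $\partial_lH(u)=0$ for all $l>i$;
\item if $u_n=0$, then $|\nabla H(u)|\ge1$.
\end{itemize}
Let $\lambda=304\varepsilon/L$ and $n=\lfloor L\Delta/(7296\varepsilon^2)\rfloor$. Give every agent the function $f(x)=\frac{L\lambda^2}{152}H(x/\lambda)$. Then Assumption~\ref{a2} holds, $\mathbf m\equiv0$, and $\nabla f(x)=2\varepsilon\nabla H(x/\lambda)$.

First use exact gradients. The agents stay equal and follow the heavy-ball recursion with momentum $\beta_k$. Let $t_0=1$. For $i\ge1$, let $t_i$ be the first time at which some coordinate with index at least $i$ exceeds $\lambda/2$ in absolute value (or $\infty$ if there is none).

Coordinates with index above $i$ are zero up to and including time $t_i$. After $s$ further steps, each has absolute value at most
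\[
46\alpha\varepsilon\sum_{l=1}^s\sum_{r=0}^{l-1}(1+h)^r\le46\alpha\varepsilon\Big(\frac{e^{hs}-1}{h}\Big)^2,
\]
where the fraction means $s$ if $h=0$. To exceed $\lambda/2=152\varepsilon/L$ requires $s\ge\max\{1,\tau_h(\delta^{-1/2})\}$. So
\[
t_{n-1}\ge(n-1)\max\{1,\tau_h(\delta^{-1/2})\}.
\]
Up to time $t_{n-1}$ the last coordinate is zero, and $|\nabla f|\ge2\varepsilon$. Hence $K>t_{n-1}$.

For the noise term we use the Bernoulli oracle idea of \cite{arjevani}. Let $p=\min\{1,(46\varepsilon/\sigma)^2\}$. At a query whose last nonzero coordinate is $i<n$ (with $i=0$ at the origin), multiply $\partial_{i+1}f$ by an independent Bernoulli$(p)$ variable divided by $p$. This oracle is unbiased and has variance at most $\sigma^2$.

In each iteration, the largest index that has been nonzero anywhere in the network grows by at most one, and it does so with probability at most $Np$. Suppose $K\le n/(2Np)$. By Markov's inequality, coordinate $n$ stays zero with probability at least $\frac12$. Then $\err\ge2\varepsilon^2$, a contradiction. So $K>n/(2Np)\gtrsim L\Delta\sigma^2/(N\varepsilon^4)$.
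\end{proof}

A schedule might be tuned to cancel the bias for one curvature. It cannot do so for a whole interval of curvatures.

\begin{lemma}\label{lem:bias}
Let $\delta'=\min\{\delta,\rho\}$. If $K\ge264\rho/\delta'^2$, then $\delta\lesssim\rho\varepsilon/\zeta$.
\end{lemma}

\begin{proof}
\emph{The instances.} Take $d=1$ and exact gradients. Choose $\phi\in\mathbb R^N$ with $A\phi=\rho\phi$ and $\|\phi\|=1$. For $a\in[\rho,\rho+\delta']$, let
\[
f_j(x)=\frac{a-\rho}{2\alpha}x^2+\zeta\phi_jx .
\]
The curvature lies in $[0,L]$, the origin minimizes $f$, and $\|\mathbf m\|\equiv\zeta$. Let $b_k=\beta_k(1-(1-\omega_k)\rho)\in[0,2]$. By \eqref{eq:vec},
\[
\x_k=\tilde\x_k=-\frac{\alpha\zeta}{a}\big(1-p_k(a)\big)\phi,
\]
where $p_0=p_1=1$ and $p_{k+1}=(1+b_k-a)p_k-b_kp_{k-1}$. Since $a\le2\rho$,
\begin{equation}\label{eq:bias}
\err\ge\Big(\frac{\delta\zeta}{2\rho}\Big)^2\frac1K\sum_{k=1}^K\big(1-p_k(a)\big)^2 .
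\end{equation}

\emph{The roots of $p_k$.} The polynomials do not depend on $b_1$, so set $b_1=0$. Let $U$ be the lower bidiagonal matrix of order $k-1$ with $U_{ii}=1$ and $U_{i,i-1}=\sqrt{b_i}$. The recursion for tridiagonal determinants gives $p_k(a)=\det(UU^\top-aI)$.

The roots $r_1,\dots,r_{k-1}$ therefore lie in $(0,6]$, because $U$ is invertible and $\|U\|_{\rm op}\le1+\sqrt2$. Their sum is $\operatorname{tr}UU^\top\ge k-1$. It follows that at least $(k-1)/11$ of them lie in $[\frac12,6]$.

\emph{Concavity.} Fix $k$ with $k-1\ge K/2$. Let $\mathcal I=[\log\rho,\log(\rho+\delta')]$, whose length satisfies $\delta'/(2\rho)\le|\mathcal I|\le\log2$. Put $\psi(t)=\log|p_k(e^t)|$. Away from the roots, with $a=e^t$,
\[
-\psi''(t)=\sum_i\frac{ar_i}{(a-r_i)^2}=\sum_i\frac1{4\sinh^2\big((t-\log r_i)/2\big)} .
\]
Cut $\mathcal I$ at the points $\log r_i$. We claim that $-\psi''\ge1/(2\ell^2)$ inside each piece of length $\ell$.

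If an endpoint of the piece is some $\log r_i$, that root alone suffices, since $4\sinh^2(\ell/2)\le2\ell^2$. Otherwise the piece is all of $\mathcal I$. As $a\le2$, each root in $[\frac12,6]$ contributes at least $a/6\ge\rho/6$. Hence
\[
-\psi''\ge\frac{\rho(k-1)}{66}\ge\frac{2\rho^2}{\delta'^2}\ge\frac1{2|\mathcal I|^2},
\]
which proves the claim.

\emph{A sublevel estimate.} We use the following standard fact. If $-\psi''\ge\kappa>0$ on an interval, then the set $\{|\psi|\le\theta\}$ has measure at most $4\sqrt{\theta/\kappa}$ there. Indeed, a set of measure greater than $v$ contains three points with consecutive gaps at least $v/2$. The second divided difference of $\psi$ at these points has absolute value at least $\kappa/2$ and at most $8\theta/v^2$.

With $\theta=1/128$ and $\kappa=1/(2\ell^2)$, this set occupies at most half of each piece. Also, $|p_k-1|\le1/200$ implies $|\psi|\le1/128$. So $|1-p_k(e^t)|>1/200$ on at least half of $\mathcal I$.

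\emph{Conclusion.} This holds for at least $K/4$ indices $k\le K$. Averaging over $t\in\mathcal I$ produces a single $a$ with $\frac1K\sum_k(1-p_k(a))^2\ge\frac18\cdot200^{-2}$. Now \eqref{eq:bias} and $\err\le\varepsilon^2$ give the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Lemma~\ref{lem:slow} applies under (i) and under (ii). It therefore suffices to show $\delta\lesssim\rho\varepsilon/\zeta$. Lemma~\ref{lem:bias} gives this unless $K<264\rho/\delta'^2$. In that remaining case, $K\gtrsim L\Delta/\varepsilon^2$ yields
\begin{equation}\label{eq:rest}
\delta'\lesssim\sqrt{\frac\rho K}\lesssim\varepsilon\sqrt{\frac{\rho}{L\Delta}} .
\end{equation}

Under (i), the right side is at most $\rho\varepsilon/\zeta\le c_0\rho$. For small $c_0$ this forces $\delta'<\rho$, so $\delta=\delta'\lesssim\rho\varepsilon/\zeta$.

Under (ii), \eqref{eq:rest} shows that $\delta=\delta'$ for small $\varepsilon$, and that $\delta\to0$ as $\varepsilon\to0$, uniformly over schedules. Since $\tau_h\ge\tau_1$, Lemma~\ref{lem:slow} gives $K\varepsilon^2\gtrsim L\Delta\log(1+\delta^{-1/2})\to\infty$. So $K\ge\zeta^2/(\rho\varepsilon^2)$ once $\varepsilon$ is small enough. The first inequality of \eqref{eq:rest} then gives $\delta\lesssim\rho\varepsilon/\zeta$.
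\end{proof}

\end{document}
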